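# Sparse Multiple Kernel Learning: The Sharp Convergence Rate of Alternating Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alternating best response algorithm for Sparse Multiple Kernel Learning (SMKL), in which a support vector machine is trained on a convex combination of at most $k_0$ candidate kernels. Suppose that the eigenvalues of the kernels lie in $[\mu,\Lambda]$. Bertsimas, de Próspero Iglesias and Johnson (2025) obtain linear convergence at rate $C^2nk_0\Lambda^2/(2\lambda\mu)$ when this number is below one, $\mu>0$, and the support of the weights stabilizes. We improve both the rate and the threshold to

$$\rho=\frac{C^2nk_0(\sqrt\Lambda-\sqrt\mu)^2}{2\lambda},$$

and we allow singular kernels. The gain is a factor of at least $\max\{16,\Lambda/\mu\}$. Our guarantee also holds in finite time: if $m+1$ consecutive iterates jointly use at most $k_0$ kernels, the last is within $2\lambda\rho^{2m-1}$ of the global optimum. Matching examples show that no smaller function of $(\mu,\Lambda)$ can replace $(\sqrt\Lambda-\sqrt\mu)^2$. Finally, we show that the algorithm needs some assumption on the supports, and that averaging removes this need. For positive definite kernels and every $\lambda>0$, an averaged variant converges linearly from any initialization whenever a strict mutual best response exists.

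## 1 Introduction

Consider $n\ge2$ training examples with labels $y\in\{-1,1\}^n$, positive semidefinite kernel matrices $K_1,\dots,K_q$, and a sparsity level $1\le k_0\le q$. The SMKL problem asks for a convex combination of at most $k_0$ kernels that minimizes the regularized training objective of a support vector machine (SVM). Let $Q_j=\mathrm{Diag}(y)K_j\mathrm{Diag}(y)$, and write $Q(v)=\sum_jv_jQ_j$ for $v\in\mathbb R^q$. For hyperparameters $C,\lambda>0$, the problem reads

$$F^\star=\min_{\beta\in\mathcal B}F(\beta),\qquad F(\beta)=\max_{\alpha\in\mathcal A}f(\alpha,\beta),\qquad f(\alpha,\beta)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top Q(\beta)\alpha+\lambda\|\beta\|^2,\tag{1}$$

where

$$\mathcal A=\{\alpha\in[0,C]^n:y^\top\alpha=0\},\qquad \mathcal B=\{\beta\in\mathbb R^q_+:\mathbf 1^\top\beta=1,\ \|\beta\|_0\le k_0\}.$$

Bertsimas et al. (2025) introduced (1) and proposed to optimize over $\alpha$ and $\beta$ in turn. Let $\mu$ and $\Lambda$ be the smallest and largest eigenvalues occurring among the $K_j$. Their convergence theorem (Section 3.4 of their paper) makes three assumptions: the support of the weights is eventually constant, $\mu>0$, and

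$$\rho_0:=\frac{C^2nk_0\Lambda^2}{2\lambda\mu}<1.\tag{2}$$

It concludes that the iterates converge linearly, at rate $\rho_0$, to a mutual best response.

The dependence on $1/\mu$ is restrictive. A linear kernel is singular as soon as there are more examples than features, and every kernel is singular if an example is repeated. Adding $10^{-6}I$ to such a kernel, as in their experiments, leaves a factor of $10^6$ in (2). In this work we show that the convergence is instead governed by

$$\rho:=\frac{C^2nk_0\,\sigma}{2\lambda},\qquad \sigma:=(\sqrt\Lambda-\sqrt\mu)^2.\tag{3}$$

For $\mu>0$ and $\kappa=\Lambda/\mu$, we have $\rho/\rho_0=(\sqrt\kappa-1)^2/\kappa^2\le\min\{1/16,1/\kappa\}$. This ratio tends to zero both as $\kappa\to\infty$ and as $\kappa\to1$.

### 1.1 Contribution and Structure

Our main result, Theorem 3, establishes linear convergence of the unmodified algorithm at rate $\rho$ whenever $\rho<1$. It requires no positive definiteness and lets the support vary inside a set of size $k_0$. It also bounds the global optimality gap after any finite stretch of such iterations. Theorem 4 shows that the rate and the threshold are optimal for even $k_0$, and optimal up to a factor $k_0/(k_0-1)$ for odd $k_0\ge3$. Proposition 5 shows that no lower bound on $\lambda$ can substitute for the assumption on the supports. Theorem 6 dispenses with both that assumption and the restriction on $\lambda$ for an averaged algorithm.

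Section 2 discusses related work. Section 3 presents the convergence theorem, Section 4 the lower bounds, and Section 5 the averaged algorithm. All proofs are in the appendices.

**Notation:** We write $[q]=\{1,\dots,q\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $S\subseteq[q]$, $\Delta_S$ is the set of probability vectors supported in $S$. The *score* of kernel $j$ at $\alpha$ is $d_j(\alpha)=\alpha^\top Q_j\alpha$. A pair $(\alpha^\star,\beta^\star)$ is a *mutual best response* if $\alpha^\star$ maximizes $f(\cdot,\beta^\star)$ over $\mathcal A$ and $\beta^\star$ minimizes $f(\alpha^\star,\cdot)$ over $\mathcal B$.

## 2 Literature Review

We review the convergence results closest to ours and the tools that we borrow.

### 2.1 Convergence of MKL Algorithms

Multiple kernel learning was posed as a semidefinite program by Lanckriet et al. (2004), and most convergence results concern convex formulations. Kloft et al. (2011) prove convergence of an alternating scheme for $\ell_p$-norm MKL with $p>1$ and positive definite kernels. Both steps of their scheme decrease one primal objective, whereas the two steps studied here have opposing goals. On the sparse side, Jin et al. (2013) analyze a greedy method, and Garrigos et al. (2018) study support identification for iterative thresholding. For best response on (1), the theorem of Bertsimas et al. (2025) is the strongest earlier result that we know of.

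### 2.2 Best Response, Duality and Matrix Inequalities

Wang and Li (2020) prove linear convergence of alternating best response for strongly convex, strongly concave problems whose coupling constant is at most half the geometric mean of the two moduli. Condition (2) has the same form. Such arguments bound the two best response maps separately, and they give nothing when $\mu=0$.

The link between sparse saddle points and exact convex relaxations is well known in sparse regression and classification (Pilanci et al., 2015; Liu et al., 2017). Proposition 1 is its counterpart for (1). The constant $\sigma$ is the one in the bound of Shisha and Mond (1967) on the difference between arithmetic and harmonic means, and inequality (9) below is the standard matrix form of that bound. Our averaged algorithm is a generalized conditional gradient method (Bredies et al., 2009). Its analysis adapts the growth argument of Kunisch and Walter (2021) to mixtures of points of $\mathcal B$.

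## 3 Convergence of Alternating Best Response

In this section we recall the algorithm and state our main result. The proofs are in Appendix A.

### 3.1 The Algorithm and Its Relaxation

**Algorithm 1** (Bertsimas et al., 2025). Choose $\beta_0\in\mathcal B$. For $t=1,2,\dots$, compute

$$\alpha_t\in\operatorname*{argmax}_{\alpha\in\mathcal A}f(\alpha,\beta_{t-1}),\qquad \beta_t\in\operatorname*{argmin}_{\beta\in\mathcal B}f(\alpha_t,\beta).$$

As in the earlier theorem, the subproblems are solved exactly and no stopping rule is applied. Ties may be broken arbitrarily. The first step trains an SVM. The second projects $d(\alpha_t)/(4\lambda)$ onto $\mathcal B$, which can be done by sorting (Kyrillidis et al., 2013).

Bertsimas et al. (2025) also derive a semidefinite relaxation of (1), called the Full SDP. With its SVM part written as a maximization, it is

$$F_{\rm SDP}=\min_{\substack{\beta\in\Delta_{[q]},\ \omega\ge0,\ z\in[0,1]^q\\ \mathbf 1^\top z\le k_0,\ \beta_j^2\le z_j\omega_j\ \forall j}}\ \max_{\alpha\in\mathcal A}\ \mathbf 1^\top\alpha-\tfrac12\alpha^\top Q(\beta)\alpha+\lambda\mathbf 1^\top\omega.\tag{4}$$

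**Proposition 1.** *For every $\alpha\in\mathcal A$, we have $\min_{\beta\in\mathcal B}f(\alpha,\beta)\le F_{\rm SDP}\le F^\star$. Consequently, every mutual best response satisfies $F(\beta^\star)=F^\star=F_{\rm SDP}$.*

### 3.2 A Coupling Inequality

The next lemma bounds the interaction between $\alpha$ and $\beta$ by the curvature of the SVM that the algorithm will solve next. It takes the place of strong concavity in our analysis. Define

$$\ell(\alpha)=k_0\min\Big\{\sigma\|\alpha\|^2,\ \max_jd_j(\alpha)\Big\}.$$

Since $\|\alpha\|^2\le C^2n$ on $\mathcal A$, we have $\ell(\alpha)\le2\lambda\rho$ there.

**Lemma 2.** *Let $|S|\le k_0$, let $\ell(\alpha)\le4\lambda$, and let $\beta$ minimize $f(\alpha,\cdot)$ over $\Delta_S$. Then, for every $h\in\mathbb R^n$ and every $v$ supported in $S$ with $\mathbf 1^\top v=0$,*

$$\big(h^\top Q(v)\alpha\big)^2\le\ell(\alpha)\,\|v\|^2\;h^\top Q(\beta)h.\tag{5}$$

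It is essential that $\beta$ is the best response to $\alpha$. For example, (5) fails for $k_0=2$, $Q_1=\mu I$, $Q_2=\Lambda I$, $\beta=(1,0)$, $v=(1,-1)$ and $h=\alpha\ne0$ whenever $\mu<\Lambda$. A best response avoids this because it gives small weight only to kernels with comparatively small scores.

### 3.3 Algorithm Properties

**Theorem 3.** *Let the kernels be positive semidefinite and suppose that*

$$C^2nk_0(\sqrt\Lambda-\sqrt\mu)^2<2\lambda,$$

*that is, $\rho<1$. Let $\{\alpha_t,\beta_t\}$ be generated by Algorithm 1. Fix $T\ge0$ and $S\subseteq[q]$ with $|S|\le k_0$.*

*(a) If $m\ge1$ and $\beta_T,\dots,\beta_{T+m}\in\Delta_S$, then*

$$\|\beta_{t+1}-\beta_t\|\le\rho\,\|\beta_t-\beta_{t-1}\|\qquad(T<t<T+m),\tag{6}$$

$$F(\beta_{T+m})-F^\star\le F(\beta_{T+m})-F_{\rm SDP}\le2\lambda\rho^{2m-1}.\tag{7}$$

*(b) If $\beta_t\in\Delta_S$ for all $t\ge T$, then there is a mutual best response $(\alpha^\star,\beta^\star)$ such that, for all $t>T$,*

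$$\lambda\|\beta_t-\beta^\star\|^2+\tfrac12(\alpha_t-\alpha^\star)^\top Q(\beta^\star)(\alpha_t-\alpha^\star)\le2\lambda\rho^{2(t-T)-1}.\tag{8}$$

*Moreover, $\beta^\star$ is the unique global minimizer of (1) supported in $S$, and $F_{\rm SDP}=F^\star$.*

*(c) Whether or not $\rho<1$, parts (a) and (b) hold with $\rho$ replaced by any $r<1$ such that $\ell(\alpha_t)\le2\lambda r$ for $T<t\le T+m$, respectively for all $t>T$.*

Part (b) contains the earlier theorem. Indeed, when $\mu>0$ we have $Q(\beta^\star)\succeq\mu I$, so both $\alpha_t$ and $\beta_t$ converge at rate $\rho\le\rho_0/16$. When $\mu=0$ the SVM dual may have several solutions. The quadratic form in (8) still measures the squared distance between the corresponding normal vectors in the feature space of the limiting kernel.

Part (a) assumes nothing about the future of the run, so its hypothesis can be checked as the algorithm proceeds. Part (c) yields a condition with no eigenvalues in it: it suffices that the scores, which the algorithm already computes, stay at most $2\lambda r/k_0$. When $q=k_0$, the support hypothesis holds automatically with $T=0$.

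## 4 Matching Lower Bounds

We now examine how far Theorem 3 could be strengthened. The proofs are in Appendix B.

**Theorem 4.** *Fix $0\le\mu<\Lambda$, an even $n\ge4$, and $k_0\ge2$, and let $k'=2\lfloor k_0/2\rfloor$. For every $r\in(0,1]$ and $\varepsilon>0$ there are $C,\lambda>0$, labels, $q=k_0$ kernels with extreme eigenvalues $\mu$ and $\Lambda$, and an initialization such that*

$$\rho\le(1+\varepsilon)\frac{k_0}{k'}\,r,$$

*every $\beta_t$ has support $[q]$, and the following holds.*

*(a) If $r=1$, then $\beta_t$ alternates between two distinct points.*

*(b) If $r<1$, then $\beta_t$ converges to a point $\beta^\star$ and $\|\beta_{t+1}-\beta^\star\|/\|\beta_t-\beta^\star\|\to r$.*

Thus, for even $k_0$, decreasing $\sigma$ at even one pair $(\mu,\Lambda)$ would invalidate both the threshold and the rate in Theorem 3.

We turn to the hypothesis on the supports. Call a mutual best response *strict* if $\beta^\star$ is the only minimizer of $f(\alpha^\star,\cdot)$ over $\mathcal B$. This holds, for instance, if the $k_0$-th largest score at $\alpha^\star$ exceeds the next one. In that case, swapping two weights shows that every minimizer is supported on the $k_0$ best kernels, and strong convexity gives uniqueness.

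**Proposition 5.** *For every $k_0\ge1$ there is an instance with $n=4$, $q=3k_0$, $C=1$, $\mu=1$ and $\Lambda=4$ such that, for every $\lambda>0$, a strict mutual best response exists and Algorithm 1 has a cycle of length two.*

## 5 An Averaged Best Response Algorithm

Proposition 5 shows that a guarantee for every initialization requires a change to the algorithm. We let the SVM respond to a running average of the past weights. In this section we assume $\mu>0$ and set $H=C^2n(\Lambda-\mu)^2/(4\mu)$.

**Algorithm 2.** Choose $\beta_0\in\mathcal B$, and set $\bar\beta_0=\beta_0$ and $N_0=\|\beta_0\|^2$. For $t=1,2,\dots$:

1. Compute $\alpha_t=\operatorname{argmax}_{\alpha\in\mathcal A}f(\alpha,\bar\beta_{t-1})$ and $\beta_t\in\operatorname{argmin}_{\beta\in\mathcal B}f(\alpha_t,\beta)$.
2. Set $U_t=\mathbf 1^\top\alpha_t-\frac12\alpha_t^\top Q(\bar\beta_{t-1})\alpha_t+\lambda N_{t-1}$ and $G_t=U_t-f(\alpha_t,\beta_t)$.
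3. Set $\eta_t=\min\{1,\ G_t/(H\|\beta_t-\bar\beta_{t-1}\|_1^2)\}$, with $\eta_t=1$ if the denominator vanishes.
4. Set $\bar\beta_t=(1-\eta_t)\bar\beta_{t-1}+\eta_t\beta_t$ and $N_t=(1-\eta_t)N_{t-1}+\eta_t\|\beta_t\|^2$.

Each iteration still uses one SVM and one sparse projection, and each $\beta_t$ is feasible for (1). The following result is proved in Appendix C.

**Theorem 6.** *Suppose that $\mu>0$ and that a strict mutual best response $(\alpha^\star,\beta^\star)$ exists. Then there is $\nu>0$ with $f(\alpha^\star,\beta)\ge F^\star+\nu\|\beta-\beta^\star\|_1^2$ on $\mathcal B$. With no restriction on $\lambda>0$ or on $\beta_0\in\mathcal B$, the iterates of Algorithm 2 and the errors $E_t=U_t-F^\star$ satisfy*

$$E_{t+1}\le\Big(1-\frac{\nu^2}{2(\nu+2H)^2}\Big)E_t,\qquad \|\alpha_t-\alpha^\star\|^2\le\frac{2E_t}{\mu},\qquad \|\beta_t-\beta^\star\|_1^2\le\frac{2HE_t}{\nu^2}.$$

*In particular, $\beta_t$ converges linearly to a global minimizer of (1).*

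## 6 Conclusion

We determined how the worst-case convergence of alternating best response depends on the spectra of the kernels. The correct factor is $(\sqrt\Lambda-\sqrt\mu)^2$, which stays bounded as the kernels become singular. The same analysis turns any finite stretch of iterations on $k_0$ kernels into a bound on the global optimality gap. Open questions include the exact constant for odd $k_0$, the boundary case $\rho=1$, and an extension of Theorem 6 to singular kernels.

## Appendix A. Deferred Proofs from Section 3

**Proof of Proposition 1.** Any $\beta\in\mathcal B$ is feasible in (4) with $\omega_j=\beta_j^2$ and $z$ the indicator of its support. Hence $F_{\rm SDP}\le F^\star$.

Fix $\alpha\in\mathcal A$, write $d=d(\alpha)$, and let $S$ index $k_0$ largest entries of $d$. Choose $\tau$ so that $p_j=(d_j-\tau)_+$ satisfies $\sum_{j\in S}p_j=4\lambda$. For any feasible point of (4),

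$$\lambda\mathbf 1^\top\omega-\tfrac12d^\top\beta\ge-\frac\tau2+\sum_j\Big(\lambda\omega_j-\tfrac12p_j\sqrt{z_j\omega_j}\Big)\ge-\frac\tau2-\sum_j\frac{z_jp_j^2}{16\lambda}\ge-\frac\tau2-\sum_{j\in S}\frac{p_j^2}{16\lambda}.$$

The last expression equals $\lambda\|\hat\beta\|^2-\frac12d^\top\hat\beta$, where $\hat\beta\in\mathcal B$ equals $p_j/(4\lambda)$ on $S$ and zero elsewhere. Thus $F_{\rm SDP}\ge f(\alpha,\hat\beta)$. For a mutual best response, $F^\star\le F(\beta^\star)=\min_{\mathcal B}f(\alpha^\star,\cdot)\le F_{\rm SDP}$. ∎

For Lemma 2 we need three inequalities for a single matrix. Set

$$a=\tfrac12(\Lambda+\mu),\qquad b=\tfrac12(\Lambda-\mu),\qquad g=\sqrt{\Lambda\mu}.$$

Then $\sigma=2(a-g)$ and $b^2=\sigma(a+g)/2\le\sigma a$. If $\mu I\preceq Q\preceq\Lambda I$, then $(Q-\mu I)(Q-\Lambda I)\preceq0$. This can be written in the two equivalent forms

$$Q^2\preceq2aQ-g^2I,\qquad (Q-gI)^2\preceq\sigma Q.\tag{9}$$

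**Lemma 7.** *Let $\mu I\preceq Q\preceq\Lambda I$, and let $x,h$ be unit vectors. Put $\delta=x^\top Qx$, $e=h^\top Qh$, $c=h^\top Qx$ and $p=h^\top x$. Then:*

*(i) $(c-gp)^2\le\sigma e$;*

*(ii) $(c-up)^2\le(\delta-u)(e-u)+\sigma u$ for every $u\ge0$;*

*(iii) $(c-ap)^2+\frac14(\delta-e)^2\le b^2$.*

**Proof.** (i) By Cauchy–Schwarz and (9), $(c-gp)^2\le\|(Q-gI)h\|^2\le\sigma e$.

(ii) Compress $Q$ to a plane containing $x$ and $h$, and let $\xi_1\le\xi_2$ be the eigenvalues of the compression. They lie in $[\mu,\Lambda]$. The determinant of the form $Q-uI$ on the pair $(x,h)$ gives

$$(c-up)^2-(\delta-u)(e-u)=(1-p^2)(\xi_2-u)(u-\xi_1).$$

If $u\notin[\xi_1,\xi_2]$, the right side is at most $0\le\sigma u$. Otherwise it is at most $(\Lambda-u)(u-\mu)=\sigma u-(u-g)^2$.

(iii) There are orthonormal vectors $w_1,w_2$ and an angle $\psi$ with $x=w_1\cos\psi+w_2\sin\psi$ and $h=w_1\cos\psi-w_2\sin\psi$. Let $R_{ij}=w_i^\top(Q-aI)w_j$. Then

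$$c-ap=R_{11}\cos^2\psi-R_{22}\sin^2\psi,\qquad \delta-e=2R_{12}\sin2\psi.$$

The left side of (iii) is therefore at most $\max\{R_{11}^2,R_{22}^2\}+R_{12}^2\le\|Q-aI\|^2\le b^2$. ∎

**Proof of Lemma 2.** The vector $\beta$ is the projection of $d(\alpha)/(4\lambda)$ onto $\Delta_S$. Hence, for some $\tau_0\in\mathbb R$,

$$\beta_j=\frac{(d_j(\alpha)-\tau_0)_+}{4\lambda}\qquad(j\in S).$$

Suppose first that $\ell(\alpha)=k_0\max_jd_j(\alpha)$. Then $\sum_{j\in S}d_j(\alpha)\le4\lambda$, and $\mathbf 1^\top\beta=1$ forces $\tau_0\le0$. Let $i$ have the largest score in $S$, so that $\beta_i\ge1/k_0$. For $j\in S$,

$$d_j(\alpha)\beta_i-d_i(\alpha)\beta_j=\frac{\tau_0\,(d_i(\alpha)-d_j(\alpha))}{4\lambda}\le0,$$

and thus $d_j(\alpha)\le\ell(\alpha)\beta_j$. Two applications of Cauchy–Schwarz give

$$(h^\top Q(v)\alpha)^2\le\|v\|^2\sum_{j\in S}d_j(\alpha)\,h^\top Q_jh\le\ell(\alpha)\|v\|^2\,h^\top Q(\beta)h.$$

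Now suppose that $\ell(\alpha)=k_0\sigma\|\alpha\|^2$. If $\sigma=0$ then $Q(v)=0$. We may therefore assume that $\sigma>0$, $\alpha\ne0$ and $\|h\|=1$. Let $x=\alpha/\|\alpha\|$, and let $\delta_j,e_j,c_j,p$ be the quantities of Lemma 7 for $Q_j$. Define

$$\theta=\frac{|S|\sigma\|\alpha\|^2}{4\lambda}\in(0,1],\qquad \tau=\frac{\tau_0}{\|\alpha\|^2},\qquad s_j=|S|\sigma\beta_j=\theta(\delta_j-\tau)_+.$$

Let $\mathbb E$ denote the uniform average over $j\in S$. Then $\mathbb E s_j=\sigma$ and $\mathbb E[s_je_j]=\sigma h^\top Q(\beta)h$. It suffices to find $\zeta\in\mathbb R$ with

$$\mathbb E(c_j-\zeta p)^2\le\mathbb E[s_je_j].\tag{10}$$

Indeed, since $\mathbf 1^\top v=0$, inequality (10) gives

$$(h^\top Q(v)\alpha)^2=\|\alpha\|^2\Big(\sum_{j\in S}v_j(c_j-\zeta p)\Big)^2\le\|\alpha\|^2\|v\|^2\,|S|\,\sigma\,h^\top Q(\beta)h.$$

Put $u=\tau+\sigma(1-\theta)/\theta\ge\tau$, and note that

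$$s_j=\theta(\delta_j-u)+(1-\theta)\sigma\qquad\text{whenever }\delta_j\ge\tau.\tag{11}$$

We prove (10) in three cases.

*Case 1: $u\ge a$.* Take $\zeta=a$. By Lemma 7(iii) and $(s_j+(e_j-\delta_j)/2)^2\ge0$,

$$(c_j-ap)^2\le b^2+s_j^2+s_j(e_j-\delta_j).$$

For every $j\in S$ we have $s_j\delta_j=s_j^2/\theta+\tau s_j$. Averaging and using $\mathbb Es_j^2\ge\sigma^2$, we obtain

$$\mathbb E(c_j-ap)^2-\mathbb E[s_je_j]\le b^2-\frac{1-\theta}{\theta}\sigma^2-\tau\sigma=b^2-\sigma u\le0.$$

*Case 2: $0\le u<a$.* Take $\zeta=(1-\theta)g+\theta u\le a$. We claim that, for every $j\in S$,

$$(c_j-\zeta p)^2\le s_je_j+u(\sigma-s_j).$$

Averaging the claim gives (10). If $\delta_j\ge\tau$, then convexity of the square, Lemma 7(i), Lemma 7(ii) and (11) give

$$(c_j-\zeta p)^2\le(1-\theta)\sigma e_j+\theta\big[(\delta_j-u)(e_j-u)+\sigma u\big]=s_je_j+u(\sigma-s_j).$$

If $\delta_j<\tau$, then $s_j=0$ and $\delta_j\le u$. By (9) and $\zeta\le a$,

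$$\begin{aligned}(c_j-\zeta p)^2&\le\|(Q_j-\zeta I)x\|^2\le2(a-\zeta)\delta_j+\zeta^2-g^2\\&\le2(a-\zeta)u+\zeta^2-g^2=\sigma u+(\zeta-u)^2-(g-u)^2.\end{aligned}$$

This is at most $\sigma u$ because $\zeta$ lies between $g$ and $u$.

*Case 3: $u<0$.* Take $\zeta=(1-\theta)g$. Since $\tau<0\le\delta_j$, identity (11) gives $s_j\ge\theta\delta_j+(1-\theta)\sigma$. Using $c_j^2\le\delta_je_j$ and Lemma 7(i),

$$(c_j-\zeta p)^2\le\theta c_j^2+(1-\theta)(c_j-gp)^2\le s_je_j.$$

Thus (10) holds in all cases. ∎

**Proof of Theorem 3.** Put $L=2\lambda\rho$. We will use only that $L<2\lambda$ and that $\ell(\alpha_t)\le L$ for the indices listed in (c). The argument therefore proves (c) as well.

If $t\ge1$ and $\beta_t\in\Delta_S$, then $\beta_t$ minimizes $f(\alpha_t,\cdot)$ over $\Delta_S$, because $\Delta_S\subseteq\mathcal B$. Hence Lemma 2 applies to $(\alpha_t,\beta_t)$ at each of those indices.

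*Step 1: the $\alpha$-update.* Let $T<t\le T+m$, and write

$$v=\beta_t-\beta_{t-1},\qquad h=\alpha_{t+1}-\alpha_t,\qquad A=h^\top Q(\beta_t)h.$$

Optimality of $\alpha_t$ and $\alpha_{t+1}$ over the convex set $\mathcal A$ gives

$$(\mathbf 1-Q(\beta_{t-1})\alpha_t)^\top h\le0\le(\mathbf 1-Q(\beta_t)\alpha_{t+1})^\top h.\tag{12}$$

Subtracting and applying Lemma 2, we get $A\le-h^\top Q(v)\alpha_t\le\|v\|\sqrt{LA}$. Thus

$$A\le L\|v\|^2.\tag{13}$$

Since $F(\beta_t)=f(\alpha_{t+1},\beta_t)$, the left inequality in (12) also gives

$$\begin{aligned}F(\beta_t)-f(\alpha_t,\beta_t)&=(\mathbf 1-Q(\beta_t)\alpha_t)^\top h-\tfrac12A\\&\le\|v\|\sqrt{LA}-\tfrac12A\le\lambda\rho\|v\|^2.\end{aligned}\tag{14}$$

*Step 2: the $\beta$-update.* Suppose in addition that $t<T+m$, and write

$$w=\beta_{t+1}-\beta_t,\qquad X=h^\top Q(w)\alpha_t,\qquad Y=h^\top Q(w)\alpha_{t+1}.$$

Adding the optimality conditions of the two projections onto $\Delta_S$ yields

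$$4\lambda\|w\|^2\le w^\top\big(d(\alpha_{t+1})-d(\alpha_t)\big)=X+Y.\tag{15}$$

Note that $h^\top Q(\beta_{t+1})h=A+Y-X$. Lemma 2 at iterations $t$ and $t+1$ therefore gives

$$X^2\le L\|w\|^2A,\qquad Y^2\le L\|w\|^2(A+Y-X).$$

We claim that $X+Y\le2\|w\|\sqrt{LA}$. If $Y\le X$, this follows from the first inequality. Suppose that $Y>X$. By (15) and $L<2\lambda$, we have $L\|w\|^2\le(X+Y)/2$. The second inequality then gives

$$Y^2\le L\|w\|^2A+\tfrac12(Y^2-X^2).$$

Hence $\frac14(X+Y)^2\le\frac12(X^2+Y^2)\le L\|w\|^2A$, which proves the claim.

Combining the claim with (13) and (15), we obtain $4\lambda\|w\|^2\le2L\|w\|\|v\|$. This is (6).

Two probability vectors are at squared distance at most $2$. Iterating (6) and using (14) therefore gives

$$F(\beta_{T+m})-f(\alpha_{T+m},\beta_{T+m})\le2\lambda\rho^{2m-1}.\tag{16}$$

By Proposition 1, $f(\alpha_{T+m},\beta_{T+m})\le F_{\rm SDP}\le F^\star$. This proves (7).

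*Step 3: the limit.* Under the hypothesis of (b), inequality (6) shows that $\beta_t$ converges to some $\beta^\star\in\Delta_S$. Let $\alpha^\star$ be an accumulation point of $\alpha_t$. For all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$, we have

$$f(\alpha,\beta_{t-1})\le f(\alpha_t,\beta_{t-1}),\qquad f(\alpha_t,\beta_t)\le f(\alpha_t,\beta).$$

Passing to the limit along a subsequence shows that $(\alpha^\star,\beta^\star)$ is a mutual best response. By Proposition 1, its value is $F^\star=F_{\rm SDP}$. Expanding the two quadratics at their constrained optima gives

$$f(\alpha^\star,\beta)\ge F^\star+\lambda\|\beta-\beta^\star\|^2\qquad(\beta\in\Delta_S),$$

$$f(\alpha,\beta^\star)\le F^\star-\tfrac12(\alpha-\alpha^\star)^\top Q(\beta^\star)(\alpha-\alpha^\star)\qquad(\alpha\in\mathcal A).$$

The first inequality and $F\ge f(\alpha^\star,\cdot)$ give uniqueness in $\Delta_S$. Together, the two inequalities bound the left side of (8) by

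$$f(\alpha^\star,\beta_t)-f(\alpha_t,\beta^\star)\le F(\beta_t)-f(\alpha_t,\beta_t).$$

Now (8) follows from (16) with $m=t-T$. ∎

## Appendix B. Deferred Proofs from Section 4

**Proof of Theorem 4.** Assume first that $\mu>0$. Let the first $n/2$ labels be $1$ and the others $-1$. Put

$$u_1=\mathbf 1/\sqrt n,\qquad u_2=(1,-1,0,\dots,0)^\top/\sqrt2.$$

These vectors are orthonormal and orthogonal to $y$. Let $g=\sqrt{\Lambda\mu}$ and $\gamma=g+\sigma$. For $z\in[-1,1]$, let $M(z)$ act as

$$\begin{pmatrix}\gamma&z\sqrt{g\sigma}\\ z\sqrt{g\sigma}&g\end{pmatrix}$$

in the basis $u_1,u_2$, and as $\Lambda I$ on the orthogonal complement. For $z=\pm1$ the block has trace $\Lambda+\mu$ and determinant $\Lambda\mu$, so its eigenvalues are $\mu$ and $\Lambda$. By convexity, $\mu I\preceq M(z)\preceq\Lambda I$ for all $z\in[-1,1]$.

Choose $\chi\in\{-1,0,1\}^{k_0}$ with $k'/2$ entries equal to $1$ and $k'/2$ equal to $-1$. Set $Q_j=M(\chi_j)$ and $K_j=\mathrm{Diag}(y)Q_j\mathrm{Diag}(y)$. For $|z|\le1/2$, the probability vector

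$$\beta(z)=\frac{\mathbf 1}{k_0}+\frac{z\chi}{k'}$$

has full support and satisfies $Q(\beta(z))=M(z)$. The unconstrained maximizer of the SVM objective with matrix $M(z)$ is

$$\alpha(z)=M(z)^{-1}\mathbf 1=\frac{\sqrt n}{\gamma-\sigma z^2}\Big(u_1-z\sqrt{\sigma/g}\;u_2\Big).\tag{17}$$

Take $C=\sqrt{1+\varepsilon}/\gamma$. Since $\alpha(0)=\mathbf 1/\gamma$ and $y^\top\alpha(z)=0$, there is $\bar z\in(0,1/2]$ such that $\alpha(z)\in\mathcal A$ for $|z|\le\bar z$. For these $z$, the vector $\alpha(z)$ is the unique best response to $\beta(z)$. Its scores are

$$d_j(\alpha(z))=\alpha(z)^\top M(0)\alpha(z)-\chi_j\frac{2n\sigma z}{(\gamma-\sigma z^2)^2}.$$

The projection of $d(\alpha(z))/(4\lambda)$ onto the hyperplane $\mathbf 1^\top\beta=1$ is therefore $\beta(z^+)$, where

$$z^+=-\frac{k'n\sigma}{2\lambda(\gamma-\sigma z^2)^2}\,z.\tag{18}$$

If $|z^+|\le\bar z$, this point lies in the simplex, so it is the next iterate.

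For (a), fix $z_0\in(0,\bar z]$ and set $2\lambda=k'n\sigma/(\gamma-\sigma z_0^2)^2$. By (18), the iterates started at $\beta(z_0)$ alternate between $\beta(z_0)$ and $\beta(-z_0)$. Substituting into (3) gives $\rho\le(1+\varepsilon)k_0/k'$.

For (b), set $2\lambda=k'n\sigma/(r\gamma^2)$. Then $\rho=(1+\varepsilon)rk_0/k'$, and (18) becomes

$$z^+=-\frac{rz}{(1-\sigma z^2/\gamma)^2}.$$

For sufficiently small $z_0>0$, the orbit stays in $[-\bar z,\bar z]$, never vanishes and tends to zero, with $|z_{t+1}/z_t|\to r$.

Finally, suppose that $\mu=0$. Run the construction with a small $\mu'>0$ and with $\varepsilon/2$. Then change the eigenvalue of every $Q_j$ along $y$ from $\Lambda$ to $0$. This leaves $f$ unchanged for $\alpha\in\mathcal A$, so the iterates are the same. It multiplies $\rho$ by $\Lambda/(\sqrt\Lambda-\sqrt{\mu'})^2$, which tends to $1$ as $\mu'\to0$. ∎

**Proof of Proposition 5.** Use the preceding construction with $n=4$, $\mu=1$ and $\Lambda=4$, so that $g=2$, $\sigma=1$ and $\gamma=3$. Let $M_*=4I-2u_2u_2^\top$. For the matrices $Q_j$, take $k_0$ copies each of $M(1)$, $M(-1)$ and $M_*$.

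If one of these three groups has a strictly larger score than the others, the unique best response is uniform on that group, for every $\lambda>0$. Indeed, this is the only vector that simultaneously maximizes $d^\top\beta$ and minimizes $\|\beta\|^2$ over $\mathcal B$.

By (17), the unconstrained SVM maximizers for $M(1)$ and $M(-1)$ are $(0,1,\frac12,\frac12)$ and $(1,0,\frac12,\frac12)$. Both lie in $\mathcal A$. The scores of the three groups at these points are $(2,6,5)$ and $(6,2,5)$, respectively. Started from the uniform weights on the first group, Algorithm 1 therefore alternates between the first two groups.

The SVM maximizer for $M_*$ is $\mathbf 1/4$, with scores $(\frac34,\frac34,1)$. Together with the uniform weights on the third group, it forms a strict mutual best response. ∎

## Appendix C. Deferred Proof from Section 5

**Proof of Theorem 6.** By Proposition 1, $f(\alpha^\star,\beta^\star)=F^\star$. The set $\mathcal B$ is a finite union of simplices $\Delta_S$ with $|S|=k_0$. If $\beta^\star\in\Delta_S$, then strong convexity gives

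$$f(\alpha^\star,\beta)-F^\star\ge\frac{\lambda}{k_0}\|\beta-\beta^\star\|_1^2\qquad(\beta\in\Delta_S).$$

If $\beta^\star\notin\Delta_S$, then strictness and compactness bound the left side away from zero on $\Delta_S$, while $\|\beta-\beta^\star\|_1\le2$. Hence $\nu$ exists.

For $\mathbf 1^\top v=0$ we have $Q(v)=\sum_jv_j\big(Q_j-\frac{\Lambda+\mu}{2}I\big)$. Therefore

$$\|Q(v)\alpha\|\le\tfrac12(\Lambda-\mu)C\sqrt n\,\|v\|_1=\sqrt{\mu H}\,\|v\|_1\qquad(\alpha\in\mathcal A).\tag{19}$$

By induction, there are probability weights $\pi_0,\dots,\pi_{t-1}$, depending on $t$, with $\bar\beta_{t-1}=\sum_i\pi_i\beta_i$ and $N_{t-1}=\sum_i\pi_i\|\beta_i\|^2$. The function $\Phi_t=\sum_i\pi_if(\cdot,\beta_i)$ is $\mu$-strongly concave, and it attains its maximum $U_t$ over $\mathcal A$ at $\alpha_t$. Since $\beta_t$ is a best response, $G_t\ge0$. Thus $\eta_t\in[0,1]$, which continues the induction.

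*Descent.* Let $v=\beta_t-\bar\beta_{t-1}$ and $h=\alpha_{t+1}-\alpha_t$. We have $\Phi_{t+1}(\alpha_t)=U_t-\eta_tG_t$ and $\nabla\Phi_t(\alpha_t)^\top h\le0$. Using (19) and then the definition of $\eta_t$,

$$\begin{aligned}U_{t+1}&\le U_t-\eta_tG_t-\eta_th^\top Q(v)\alpha_t-\tfrac\mu2\|h\|^2\\&\le U_t-\eta_tG_t+\tfrac12\eta_t^2H\|v\|_1^2\le U_t-\tfrac12\eta_tG_t.\end{aligned}\tag{20}$$

Moreover, $G_t\ge E_t$ by Proposition 1.

*Distance to the solution.* Strong concavity, the definition of $\nu$ and Jensen's inequality give

$$E_t\ge\Phi_t(\alpha^\star)-F^\star+\tfrac\mu2\|\alpha_t-\alpha^\star\|^2\ge\nu\|\bar\beta_{t-1}-\beta^\star\|_1^2+\tfrac\mu2\|\alpha_t-\alpha^\star\|^2.\tag{21}$$

Since $f(\alpha_t,\beta_t)\le f(\alpha_t,\beta^\star)$, we also have

$$\begin{aligned}\nu\|\beta_t-\beta^\star\|_1^2&\le f(\alpha^\star,\beta_t)-f(\alpha^\star,\beta^\star)+f(\alpha_t,\beta^\star)-f(\alpha_t,\beta_t)\\&=\tfrac12(\alpha_t-\alpha^\star)^\top Q(\beta_t-\beta^\star)(\alpha_t+\alpha^\star).\end{aligned}$$

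Applying (19) at $(\alpha_t+\alpha^\star)/2\in\mathcal A$ yields

$$\nu\|\beta_t-\beta^\star\|_1\le\sqrt{\mu H}\,\|\alpha_t-\alpha^\star\|.\tag{22}$$

Inequalities (21) and (22) give the two distance bounds in the theorem.

*Step size.* By the triangle inequality, (22), Cauchy–Schwarz and (21),

$$\|v\|_1^2\le\Big(\frac1\nu+\frac{2H}{\nu^2}\Big)E_t\le\frac{\nu+2H}{\nu^2}\,G_t.$$

Hence $\eta_t\ge\nu^2/(\nu+2H)^2$. Substituting this and $G_t\ge E_t$ into (20) proves the contraction of $E_t$. ∎
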